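# Static Prompts Cannot Ignore the Background: Separating Static and Adaptive Prompt Experts in Frozen Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Prompt Tuning (VPT) adapts a frozen Vision Transformer (ViT) with prompts that are the same for every image. Le et al. (2026) hypothesized that this restricts expressiveness, and proposed Visual Adaptive Prompt Tuning (VAPT) as a remedy. We prove their hypothesis for the complete architecture, with all blocks, heads, LayerNorms and GELU networks. For almost every backbone in a range of shapes that includes ViT-B/16, static prompts **cannot ignore the background**. They have a positive error floor even on a linear test of one patch, whatever their number and whatever measurable readout follows. On an explicit sequence of tasks, their best accuracy tends to 1/2. VAPT solves the one-patch task with one token-wise projector and two hidden units. It is also a **universal approximator at a fixed prompt length**, on every backbone that satisfies a rank condition in its first two blocks. For $N$ patches, $N+1$ projectors suffice and $N-1$ do not.

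## 1 Introduction

VPT (Jia et al., 2022) inserts trainable tokens into each block of a frozen ViT (Dosovitskiy et al., 2021). Le et al. (2024) observed that these tokens act as additional experts in a mixture computed by each attention head. Le et al. (2026) pointed out that such experts are constant functions, and obtained better accuracy by making them depend on the image. Their theory treats estimation in one row of one attention head. It does not compare the functions that the two methods can represent.

The existing literature does not settle this comparison. Static prompts are limited in a single layer (Wang et al., 2023; Petrov et al., 2024a), but later layers might repair the limitation. Long static prompts are universal for specially built transformers (Wang et al., 2023; Petrov et al., 2024b), and for random attention without LayerNorm (Hsu and Lai, 2026). The following question remains.

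> **(Q)** *In a complete frozen ViT, does adaptivity provide anything that longer static prompts and a stronger readout cannot?*

It does. Every patch leaks into the class token, and we show that on a generic backbone no choice of static prompts cancels these leaks. Adaptive prompts can cancel a leak and put a message in its place.

**Contributions.** **1.** We prove that VPT is not universal on almost every backbone, for unlimited prompt length and arbitrary readouts (Theorem 1). **2.** We give a task on which VPT has an error floor and a very small VAPT does not (Theorem 2). **3.** We prove that VAPT is universal with a prompt length independent of the target and the accuracy (Theorem 3). **4.** We determine, to within one, the number of token-wise projectors that this requires (Theorem 4).

**Notation.** We write $\mathbb B$ and $\mathbb S$ for the open unit ball and the unit sphere of $\mathbb R^D$, and set $\operatorname{sgn}0=-1$. The product $u\cdot v=\sum_i u_iv_i$ is bilinear, also for complex vectors. An analytic map $\mathbb R^k\to\mathbb R^k$ is *near-identity* if it differs from the identity by a bounded map. Such a map is onto by Brouwer's theorem. By Sard's theorem and analyticity, its Jacobian is therefore invertible almost everywhere.

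## 2 Background

We specify VPT in Section 2.1 and VAPT in Section 2.2. Earlier work is discussed further in Appendix B.

### 2.1 Visual Prompt Tuning

Consider a pre-LayerNorm ViT with $L\ge2$ blocks, $H$ heads, width $d\geq3$ and head dimension $d_h=d/H$. As in implementations, LayerNorm has a positive stabilizing constant. It discards the all-ones direction, so tokens may be taken in $\mathbb R^D$ with $D=d-1$. After we rescale the tokens and absorb gains and biases into adjacent weights, every LayerNorm becomes

$$\rho(z)=z/\sqrt{1+|z|^2}\in\mathbb B .$$

The input is $X=(x_1,\dots,x_N)\in\mathbb R^{ND}$, with positional embeddings included. The class token has index $0$ and starts at a fixed vector $y_0$. Its state after block $\ell$ is $y_\ell$.

Let $U$ be the multiset of normalized tokens and normalized prompts entering block $\ell$. The block maps each token $z$ to $R_\ell\big(z+\mathrm{Att}_\ell(\rho(z);U)\big)$, where

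$$\mathrm{Att}_\ell(u;U)=b_\ell+\sum_{h=1}^H W_{\ell h}\frac{\sum_{u'\in U}e^{a_{\ell h}(u)\cdot u'}u'}{\sum_{u'\in U}e^{a_{\ell h}(u)\cdot u'}},\tag{1}$$

$$R_\ell(z)=z+F_\ell(\rho(z)),\qquad F_\ell(u)=b'_\ell+\sum_{(v,w,\beta)\in\mathcal N_\ell}v\,\mathrm{GELU}(w\cdot u+\beta).$$

Here $a_{\ell h}(u)=K_{\ell h}^\top(Q_{\ell h}u+q_{\ell h})$ and $W_{\ell h}=O_{\ell h}V_{\ell h}$, with $Q_{\ell h},K_{\ell h},V_{\ell h},O_{\ell h}^\top\in\mathbb R^{d_h\times D}$. The set $\mathcal N_\ell$ of neurons is finite and nonempty. We use $\mathrm{GELU}(\zeta)=\zeta\Phi(\zeta)$, where $\Phi$ is the Gaussian distribution function. Put $W_\ell=\sum_hW_{\ell h}$.

"Almost every backbone" refers to Lebesgue measure on these weights. For nonzero LayerNorm gains they are surjective affine images of the original weights, so the statements transfer to the original parametrization.

As in VPT-Deep, each block has its own prompts, and their outputs are discarded. A **VPT predictor** is any Borel function of $\rho(y_L)$, computed with any finite number of constant prompts in each block.

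### 2.2 Visual Adaptive Prompt Tuning

In VAPT, each of the $N_p$ prompts of block $\ell$ has the form

$$p=g\Big(\sum_{j=0}^N\alpha_j\,\mathrm{LN}_\ell(z_j)\Big),\qquad g(x)=W^{(2)}\mathrm{ReLU}(W^{(1)}x).$$

The $z_j$ are the incoming tokens. The row $\alpha$ is the prompt's *token-wise projector*, and $\mathrm{LN}_\ell$ is a trainable LayerNorm with the same stabilizing constant. The *feature projector* $g$ has $r$ hidden units and is shared by all prompts and blocks. The readout is affine in $\rho(y_L)$.

The channel-wise convolution of Le et al. (2026) only changes $\alpha$, so we omit it. Their projectors read only patches, whereas we also allow $\alpha_0\ne0$. Among our constructions, only Theorem 3 uses this freedom.

The **number of projectors** $T$ is the sum over blocks of the rank of the matrix with rows $\alpha$. In block 1 we omit column $0$, since the class token is constant there. Thus $T\le LN_p$.

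With suitable gain and bias, $\mathrm{LN}_\ell(z)=(1,\zeta_\ell+\rho(z))\in\mathbb R\times\mathbb R^D$ for any chosen $\zeta_\ell$. If $\sum_j\alpha_j=1$, then $g$ acts on the *reading* $\zeta_\ell+\sum_j\alpha_j\rho(z_j)$ as a one-hidden-layer ReLU network with biases. The row $\alpha=0$ gives the zero prompt.

## 3 Motivation

**Prompts as Mixing Measures.** Suppose block $\ell$ has $M$ static prompts. Put $t_\ell=1/(1+M)$, and let $\nu_\ell$ be the empirical distribution of the normalized prompts (arbitrary if $M=0$). Writing $u_j$ for the normalized tokens, we may replace the sums in (1) by integrals against

$$t_\ell\sum_{j=0}^N\delta_{u_j}+(1-t_\ell)\nu_\ell .$$

This defines a network for every $\theta=(t_\ell,\nu_\ell)_\ell$ in the compact metrizable space $\mathcal P=\big([0,1]\times\mathrm{Prob}(\overline{\mathbb B})\big)^L$. All denominators are bounded below. Hence all states are analytic in $X$, and each $X$-derivative is jointly continuous in $(X,\theta)$.

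**Why Compactness Is Not Enough.** As the prompts grow longer, $t\to0$ and the class token tends to a constant. A readout can magnify the remaining variation without bound. If the prompts could cancel its leading terms, that variation might encode arbitrary functions.

To isolate it, let $A_\ell$ be the attention (1) to $\nu_\ell$ alone. For the class token in head $(\ell,h)$, let $a_{\ell h}$ be the exponent, $Z_{\ell h}$ the full denominator, and $\bar m_{\ell h}$ the softmax mean under $\nu_\ell$ alone. Define the *leak*

$$\sigma_\ell=\sum_h\frac{W_{\ell h}}{Z_{\ell h}}\sum_{j=0}^Ne^{a_{\ell h}\cdot u_j}(u_j-\bar m_{\ell h}).\tag{2}$$

Subtracting the two softmax means gives

$$y_\ell=R_\ell\big(y_{\ell-1}+A_\ell(\rho(y_{\ell-1}))+t_\ell\sigma_\ell\big).\tag{3}$$

So $y_L$ is a function of $\sigma=(\sigma_1,\dots,\sigma_L)$, and $\sigma$ has the same regularity as the states, including at $t=0$. Our main task is to rule out cancellation among the leaks for all $\theta\in\mathcal P$ at once.

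## 4 Expressive Limits of VPT

**Problem Setup.** Let $\mu$ be the distribution of $X$. Besides tasks that ignore part of the image, we consider the binary labels

$$\chi_n(X)=\operatorname{sgn}\cos\big(n\operatorname{dist}(n^2X,\mathbb Z^{ND})^2\big).$$

These labels are invariant under permutations of the patches, so the symmetry of attention is no obstacle to learning them.

**Theorem 1.** *Let $H\ge5$, $d\ge2LH+6$ and $N>10L$. For almost every backbone, the following hold for every $\mu$ with a density.*

*(a) Suppose the density is positive on a connected open set $\Omega$. Let $f$ be independent of some $10L$ patches. Assume that $f$ is continuous and nonconstant on $\Omega$, or that $f$ is the sign of an affine function taking both signs on $\Omega$. Then there is $\delta>0$ such that every VPT predictor $\hat f$ satisfies $\mu(|\hat f-f|>\delta)\ge\delta$.*

*(b) As $n\to\infty$, the supremum of $\mu(\hat f=\chi_n)$ over all $\{\pm1\}$-valued VPT predictors tends to $1/2$.*

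**Implications for Static Prompts.** ViT-B/16 has $L=H=12$, $d=768$ and $N=196$, which meets the hypotheses. Its patch embedding is a square matrix. When that matrix is invertible, images with a density give tokens with a density. The set $\Omega$ may be arbitrarily small.

Part (a) also separates VPT from fine-tuning. Take $f=\operatorname{sgn}(e\cdot x_1)$, and suppose that one hyperplane strictly separates $\rho(x_1)$ from the other normalized tokens throughout a compact support. Fine-tuning can make one head attend as sharply as desired to patch 1 and write $e\cdot\rho(x_1)$ in a direction orthogonal to $y_0$. With all other updates set to zero, the error tends to zero.

## 5 Expressive Advantages of VAPT

Throughout this section, $C$ depends only on the backbone.

**Theorem 2.** *Suppose $W_1\ne0$ and $N_p\ge CN$. For every $e\in\mathbb R^D$, every $\mu$ and every $\delta>0$, some VAPT classifier with $T=1$ and $r=2$ has error at most $\delta$ on the task $\operatorname{sgn}(e\cdot x_1)$.*

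Together with Theorem 1(a), this answers (Q). If $r$ may grow, a much stronger statement holds.

**Theorem 3.** *Suppose $W_1\ne0$, $\operatorname{rank}W_2\ge k$ and $N_p\ge CN$. There is a fixed affine readout with the following property. For every probability measure $\mu$, every Borel map $f$ into the closed unit ball of $\mathbb R^k$, and every $\delta>0$, some VAPT predictor $\hat f$ with $T=N+1$ satisfies $\mu(|\hat f-f|>\delta)\le\delta$.*

The predictors are uniformly bounded, so the approximation also holds in $L^p(\mu)$ for $p<\infty$. The number of projectors is optimal to within one.

**Theorem 4.** *Fix any backbone, any $N_p$ and any $\mu$ with a density. As $n\to\infty$, the supremum of $\mu(\hat f=\chi_n)$ over VAPT classifiers with $T\le N-1$ tends to $1/2$. This remains true if each prompt may be any Borel function of all readings taken so far.*

**Implications for Prompt Design.** At a sufficiently large fixed length, universality requires $N$ or $N+1$ projectors. A wider feature projector cannot make up for a shortage. For example, VAPT on ViT-B/16 is not universal when $N_p\le16$. Conversely, Theorem 3 uses input-dependent prompts only in the first two blocks.

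## 6 Conclusion

On almost every ViT of the stated shapes, neither longer static prompts nor a stronger readout can replace adaptive prompts. Our results concern representation in exact arithmetic. They give no numerical value for the error floor, and they do not certify a particular checkpoint. The constant $C$, and the width $r$ in Theorem 3, may be very large. We leave open the last unit in the projector threshold, the threshold at unbounded prompt length, and the analogue of Theorem 1 for prompts propagated between blocks.

## A Proofs

### A.1 Proof of Theorem 1

Split $X=(X',X'')$, where $X''$ consists of any $10L$ patches. The following proposition is proved in Appendix A.2.

**Proposition 1.** *Under the hypotheses of Theorem 1, almost every backbone has the following property for all $\theta\in\mathcal P$. Put $S=\sigma$ if $t=0$, and $S=y_L$ otherwise. Then every affine hyperplane defined by an equation in $X'$ contains a point at which $d_{X''}S$ is onto.*

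We also need that $\chi_n$ averages to zero along curves. Here and below, $n$ may run through any infinite set of positive integers.

**Lemma 1.** *Let $\Omega\subset\mathbb R^k$ be open, and let $\gamma_n:\Omega\to\mathbb R^{ND}$ converge in $C^2_{\rm loc}$ to an immersion. Let $g_n:\Omega\to[-1,1]$ be Borel and independent of the last coordinate. Then $(\chi_n\circ\gamma_n)g_n\to0$ weak-\* in $L^\infty(\Omega)$.*

*Proof.* By Fubini and dominated convergence on boxes, it suffices to treat $k=1$ and $g_n=1$. Put $\phi_n=n\operatorname{dist}(n^2\gamma_n,\mathbb Z^{ND})^2$, and cut a compact interval into pieces of length $n^{-2}$.

Parametrize a piece by $s\in[0,1]$. Then $n^2\gamma_n=p+sv+O(n^{-2})$, with $|v|$ bounded above and away from zero. The squared distance to the lattice is Lipschitz, so
$$\phi_n=n\operatorname{dist}(p+sv,\mathbb Z^{ND})^2+O(1/n).$$
The main term consists of $O(1)$ quadratic pieces with second derivative $2n|v|^2$. Van der Corput's second-derivative bound gives $\int_0^1e^{ij\phi_n}ds=O(n^{-1/2})$ for each integer $j\neq0$. By Weyl's criterion, $\phi_n$ equidistributes modulo $2\pi$ on the interval. The function $\operatorname{sgn}\cos$ is Riemann integrable with mean zero, which proves the claim. ∎

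**Step 1 - Local coordinates.** Take any sequence $\hat f_n$ of VPT predictors. Pass to a subsequence whose parameters converge to some $\theta\in\mathcal P$, and choose $S$ as in Proposition 1. Let $S_n$ be the same quantity computed with the prompts of $\hat f_n$. Then $S_n\to S$ in $C^\infty_{\rm loc}$, and by (3), $\hat f_n=g_n\circ S_n$ for Borel functions $g_n$.

Call a point *regular* if $d_{X''}S$ is onto there. The other points form the zero set of a nonzero analytic function. Near a regular point, choose a set $\zeta$ of coordinates of $X''$ such that $(X',S,\zeta)$ is a coordinate system. The set $\zeta$ is nonempty because $S$ has at most $LD$ components.

For large $n$, the maps $(X',S_n,\zeta)$ have inverses $\gamma_n$ on a fixed box. These inverses converge smoothly to a diffeomorphism, and their images contain a fixed neighborhood of the point.

**Step 2 - Part (a).** Let $X''$ be the ignored patches. If (a) fails, there are predictors with $\hat f_n\to f$ in $\mu$-probability. Near a regular point of $\Omega$, changing variables shows that $g_n(s)-f(X')\to0$ in measure on a box in the variables $(X',s,\zeta)$. Since $g_n(s)$ does not involve $X'$, the function $f$ is almost everywhere constant near that point.

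Suppose $f$ is continuous. A segment starting at a regular point contains only finitely many nonregular points. Hence $f$ is constant on every ball in $\Omega$, and therefore on $\Omega$. This is a contradiction.

Suppose $f$ is the sign of an affine function. By Proposition 1 and analyticity, regular points are dense in its zero hyperplane, which meets $\Omega$. Near such a point, $f$ is not almost everywhere constant. This is again a contradiction.

**Step 3 - Part (b).** Let $\varphi$ be continuous and supported in a small neighborhood of a regular point. Then
$$\int\chi_n\hat f_n\varphi\,dX=\int(\chi_n\circ\gamma_n)\,g_n(s)\,(\varphi\circ\gamma_n)\,|\det D\gamma_n|.$$
The product of the last two factors converges uniformly, so the integral tends to zero by Lemma 1. Such functions $\varphi$ span a dense subspace of $L^1$.

Thus every sequence of classifiers has a subsequence along which $\int\chi_n\hat f_n\,d\mu\to0$. The accuracy equals $\frac12(1+\int\chi_n\hat f_n\,d\mu)$, which proves (b). ∎

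### A.2 Proof of Proposition 1

**Assumptions.** The following hold for almost every backbone.

*(A.1)* Each $W_\ell$ is invertible, and each $K_{\ell h}^\top Q_{\ell h}$ is nonzero. The row spaces of any two key matrices intersect only in $0$.

*(A.2)* All neuron vectors $v,w$ are nonzero. Across the whole network, the vectors $w$ are pairwise distinct up to sign.

We use the complex sphere $\mathbb S_{\mathbb C}=\{u\in\mathbb C^D:u\cdot u=1\}$. It is a connected complex manifold, and a meromorphic function on it that vanishes on $\mathbb S$ is zero. For real orthonormal vectors $u,e,e'$, it contains the line
$$u(\tau)=u+\tau\xi,\qquad \xi=e+ie',\quad\tau\in\mathbb C.$$
For a fixed $c\in\mathbb C^D\setminus\{0\}$, almost every such $\xi$ has $c\cdot\xi\neq0$. For fixed real $w\ne\pm w'$, almost every $\xi$ has $|w\cdot\xi|\ne|w'\cdot\xi|$. The latter holds because rank-two orthogonal projections span the symmetric matrices.

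**Lemma 2.** *Index the $LH$ heads by $i$. For almost every backbone and all $a_i\in\operatorname{row}(K_i)$, a dense set of tuples $(\omega_0,\dots,\omega_{4L+1})\in\mathbb S^{4L+2}$ has the following property. Let $c_i\in\operatorname{row}(V_i)$ and $m_i\in\mathbb R^D$, and suppose that the restriction to $\mathbb S$ of*
$$G(u)=\sum_ie^{a_i\cdot u}\,c_i\cdot(u-m_i)$$
*is critical at every $\omega_j$. Then $c_i=0$ whenever $a_i\ne0$, and $\sum_ic_i=0$.*

*Proof.* By (A.1), the nonzero $a_i$ are distinct. Their exponentials and the constant $1$ are linearly independent on $\mathbb S$, as one sees on a line $u(\tau)$ with generic $\xi$.

For a nonempty set $I$ of $k$ indices with $a_i\neq0$, put $\kappa=\min(k,4L+1)$ and
$$E=\big(e^{a_i\cdot\omega_j}-e^{a_i\cdot\omega_0}\big)_{1\le j\le\kappa,\ i\in I}.$$
By independence and analyticity, there is an open dense set of tuples for which $\omega_0\ne\pm\omega_1$ and every such $E$ has rank $\kappa$. We keep those that belong to a countable dense set of tuples, fixed in advance.

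Let $G$ be as in the statement, and put $I=\{i:a_i\ne0,\ c_i\ne0\}$. Each $\nabla G(\omega_j)$ is parallel to $\omega_j$. If $I$ is empty, then $\nabla G=\sum_ic_i$ is parallel to both $\omega_0$ and $\omega_1$. It therefore vanishes, as required.

If $I$ is nonempty, write $c_i=V_i^\top\lambda_i$ with $\lambda_i\neq0$ for $i\in I$. Subtracting the gradient at $\omega_0$ gives
$$\sum_{i\in I}E_{ji}V_i^\top\lambda_i\in\operatorname{span}\big(\{a_i\}_{i\in I},\omega_j,\omega_0\big),\qquad1\le j\le\kappa.\tag{4}$$

Fix the tuple and $I$. Regard (4) as $\kappa D$ equations in the weights and in $2kd_h+\kappa(k+2)$ further unknowns. These unknowns are the coordinates of the $a_i$ and $\lambda_i$, and the coefficients in the spans. Where $E$ has rank $\kappa$ and all $\lambda_i\ne0$, the derivative in the $V_i$ is onto. The solutions thus form a manifold, whose dimension is less than that of the weight space provided
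$$\kappa(D-k-2)>2kd_h .$$
Since $k\le LH$, we have $D-k-2\ge d/2$. If $\kappa=k$, the inequality follows from $H\ge5$. If $\kappa=4L+1$, it follows from $kd_h\le Ld$.

Hence the weights that admit a solution form a null set. We discard the countable union of these sets over tuples and $I$. ∎

**Tokens at infinity.** For $u\in\mathbb S$ and $s>0$,
$$\rho(u/s+b)=\frac{u+sb}{\sqrt{s^2+|u+sb|^2}}=u+s\big(b-(u\cdot b)u\big)+O(s^2).\tag{5}$$
This expression is analytic near $s=0$. Take patches $x_j=u_j/s+x_j^0$. By induction over blocks, their total updates, their normalized states and the class states all extend analytically to $s=0$. At $s=0$, the normalized patch $j$ equals $u_j$ in every block.

#### A.2.1 The Case $t\ne0$

For the patches in $X'$, choose fixed $x_j^0$ and $u_j$ so that $X'$ satisfies the given equation for all $s$. For the patches in $X''$, take $x_j^0=0$. It suffices to find, at $s=0$, a point where the differential of $y_L$ in the directions $u_j$ of $X''$ is onto. Surjectivity then persists for small $s>0$.

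Let $\ell_1<\dots<\ell_p$ be the blocks with $t_\ell\ne0$. Let $\hat y_i$ be the class state just after attention in block $\ell_i$. The class state entering block $\ell_1$ is constant. For $i\geq2$, the state entering block $\ell_i$ is a fixed near-identity function of $\hat y_{i-1}$. Likewise, $y_L$ is a near-identity function of $\hat y_p$.

Choose two disjoint groups of $4L+2$ patches in $X''$, which is possible since $8L+4\le10L$. We prove by induction that $Y_i=(\hat y_1,\dots,\hat y_i)$ has, at some point, a surjective differential with respect to one of the groups.

**Step 1 - Fixing the exponents.** Suppose the claim holds for $Y_{i-1}$ and the group $\mathcal A$. Let $\mathcal B$ be the other group. For $i=1$, this hypothesis is empty. The map $u\mapsto(Y_{i-1},u_{\mathcal B})$ is a submersion at that point, so its image contains a product of open sets.

The class token's exponents in blocks $\ell_1,\dots,\ell_i$ depend only on $Y_{i-1}$. By (A.1), we can choose $Y_{i-1}$ in the first open set so that all exponents in blocks $\ell_2,\dots,\ell_i$ are nonzero. We then choose $u_{\mathcal B}$ in the second open set from the dense set that Lemma 2 provides for these exponents. We work at a preimage of this choice.

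**Step 2 - Excluding cancellation.** Let $m_{\ell h}$ be the full softmax mean for the class token. Differentiating (1) in the group $\mathcal B$ shows that $d\hat y_k$ equals a matrix times $d\hat y_{k-1}$, plus $t_{\ell_k}\eta_{\ell_k}$, where $d\hat y_0=0$ and
$$\eta_\ell=\sum_h\frac{W_{\ell h}}{Z_{\ell h}}\sum_{j\in\mathcal B}d\big[e^{a_{\ell h}\cdot u_j}(u_j-m_{\ell h})\big].$$
Inside the brackets, $a_{\ell h}$ and $m_{\ell h}$ are held fixed. By this triangular relation, it suffices to show that $\sum_{k\le i}\lambda_{\ell_k}\cdot\eta_{\ell_k}=0$ forces $\lambda=0$.

Apply Lemma 2 with $c_{\ell h}=W_{\ell h}^\top\lambda_\ell/Z_{\ell h}$ in these blocks, and $c_{\ell h}=0$ in the others. In blocks $\ell_2,\dots,\ell_i$, all $c_{\ell h}$ vanish, so $W_\ell^\top\lambda_\ell=0$. In block $\ell_1$, only heads with zero exponent can have $c_{\ell h}\neq0$. Those heads share the same denominator, and their $c_{\ell h}$ sum to zero. So $W_\ell^\top\lambda_\ell=0$ there too. By (A.1), $\lambda=0$, which completes the induction.

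Finally, $\hat y_p$ is a submersion on an open set. Choose a point of this set at whose image the near-identity map $\hat y_p\mapsto y_L$ is nonsingular. There the differential of $y_L$ is onto.

#### A.2.2 The Case $t=0$

Now the tokens evolve independently and the class states are constant. By (2), $\sigma=\text{const}+\sum_{j\ge1}\psi(x_j)$ for an analytic map $\psi:\mathbb R^D\to\mathbb R^{LD}$. We must find at most $10L$ points such that only $\lambda=0$ makes $\lambda\cdot\psi$ critical at all of them.

**Step 1 - Expansion at infinity.** Put $c_{\ell h}=W_{\ell h}^\top\lambda_\ell/Z_{\ell h}$. At $s=0$, the function $\lambda\cdot\psi(u/s)$ is the function $G$ of Lemma 2. The $4L+2$ points of that lemma therefore confine $\lambda$ to the subspace
$$\Lambda_0=\Big\{\lambda:\ c_{\ell h}=0\text{ whenever }a_{\ell h}\ne0,\quad\sum_{\ell,h}c_{\ell h}=0\Big\}.$$
This subspace can be nonzero, because prompts may make queries vanish.

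Let $\lambda\in\Lambda_0$. Heads with zero exponent have $Z_{\ell h}=1$, so $c_\ell:=\sum_hc_{\ell h}=W_\ell^\top\lambda_\ell$. Define $C_k=\sum_{\ell>k}c_\ell$ for $1\le k<L$. By (A.1) and $\sum_\ell c_\ell=0$, the map $\lambda\mapsto C$ is injective on $\Lambda_0$.

Put $B_k=A_k+F_k$. The patch $u/s$ enters block $\ell$ as $u/s+\sum_{k<\ell}B_k(u)+O(s)$. Hence (5) gives
$$\lambda\cdot\psi(u/s)=\text{const}+s\,\Theta_C(u)+O(s^2),$$
$$\Theta_C(u)=\sum_{k<L}\big[C_k\cdot B_k(u)-(C_k\cdot u)(B_k(u)\cdot u)\big].\tag{6}$$
Let $J_u(C)$ consist of $\Theta_C(u)$ and its tangential gradient $\nabla\Theta_C-(u\cdot\nabla\Theta_C)u$.

**Step 2 - The GELU terms cannot be cancelled.** We claim that at most $5(L-1)$ points $u\in\mathbb S$ make the maps $J_u$ jointly injective in $C$.

Formula (6) is meromorphic in $u\in\mathbb C^D$, and we allow complex $C$. It suffices to find such points on $\mathbb S_{\mathbb C}$ away from the poles. A maximal minor that is nonzero at a complex tuple is also nonzero at some real tuple.

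For a complex subspace $\Lambda$ of vectors $C$, let $\kappa(\Lambda)$ be the least number of points giving joint injectivity on $\Lambda$. Suppose that $M_nJ_{u_n}$ converges on $\Lambda$ to a map with kernel $\Lambda'$, for some points $u_n$ and linear maps $M_n$. Since injectivity is an open condition,
$$\kappa(\Lambda)\le1+\kappa(\Lambda').\tag{7}$$

Let $\Lambda\neq0$, and let $\Lambda_k$ be its projection to the component $C_k$. By (A.2), we can choose a line $u(\tau)$ such that:

- the numbers $|w\cdot\xi|$ are nonzero and distinct over all neurons;
- $v\cdot\xi\ne0$ for all neurons;
- $C_k\cdot\xi$ is not identically zero on any nonzero $\Lambda_k$.

Among the blocks with $\Lambda_k\ne0$, take the neuron $(v,w,\beta)$ with the largest $|w\cdot\xi|$. Let $k$ be its block, and put $\Gamma(\tau)=\mathrm{GELU}(w\cdot u(\tau)+\beta)$.

On $\mathbb C$, GELU and its derivative are bounded by $\exp(|\zeta|^2/2+O(1+|\zeta|))$. In a narrow sector around the imaginary axis, the standard asymptotic formula for $\operatorname{erfc}$ gives
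$$\mathrm{GELU}(\zeta)\sim-e^{-\zeta^2/2}/\sqrt{2\pi}.$$
Hence there are $c>0$ and a sector of $\tau$ in which, for large $|\tau|$, the value $|\Gamma(\tau)|$ exceeds $e^{c|\tau|^2}$ times each of the following: $1$, and the activations of the other neurons in these blocks and their derivatives.

The attention terms grow more slowly. Each $\nu_\ell$ has bounded support, so their numerators and denominators along the line are entire of exponential type. The same holds for the gradients of these numerators and denominators.

Let $Z(\tau)$ be the product of the denominators, so that $Z(0)>0$. By Jensen's formula, the mean of $\log|Z|$ on each circle $|\tau|=\text{const}$ is at least $\log Z(0)$. We also have $\log|Z|\le O(1+|\tau|)$. So every large circle contains a point of our sector with $|Z|\ge e^{-O(|\tau|)}$. Along such points $\tau_n\to\infty$, all $A_\ell$ and their gradients are $e^{O(|\tau_n|)}$.

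The selected neuron therefore dominates (6). Let $\Pi$ be the quotient map by $\operatorname{span}(u,\xi,v,w)$. For $C\in\Lambda$,
$$\frac{\Theta_C(u(\tau_n))}{\tau_n^2\,\Gamma(\tau_n)}\to-(v\cdot\xi)(C_k\cdot\xi),\qquad\frac{\Pi\nabla\Theta_C(u(\tau_n))}{\tau_n\Gamma(\tau_n)}\to-(v\cdot\xi)\,\Pi C_k .$$
Both left sides are linear functions of $J_{u(\tau_n)}(C)$, since $\Pi u(\tau)=0$.

If $\dim\Lambda_k>4$, apply (7) with the second limit, which gives $\dim\Lambda'_k\le4$. Otherwise apply it with the first limit, which gives $\dim\Lambda_k'<\dim\Lambda_k$. In both cases $\sum_k\min(\dim\Lambda_k,5)$ decreases. This proves the claim.

**Step 3 - Returning to finite tokens.** On $\Lambda_0$, the derivatives $(\partial_s,s^{-1}d_u)$ of $\lambda\cdot\psi(u/s)$ converge to $J_u(C)$ as $s\to0$. For a small fixed $s$, Step 2 thus gives at most $5(L-1)$ finite points whose differentials are jointly injective on $\Lambda_0$.

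Add the $4L+2$ points $\omega_j/s'$ from Step 1. As $s'\to0$, the combined linear map, with derivatives at the new points taken in $\omega_j$, tends to an injective map on all $\lambda$. So it is injective for small $s'$. We have used at most $9L-3$ points. Since $d_{X''}\sigma$ does not depend on $X'$, Proposition 1 follows. ∎

### A.3 Proofs of Theorems 2 and 3

Normalized tokens and logits are bounded by constants of the backbone. Suppose all but $O(N)$ of the $N_p$ normalized prompts in block $\ell$ equal $\pi\in\mathbb B$. Then, uniformly in $X$, in $\pi$ and in the other prompts,
$$\mathrm{Att}_\ell=b_\ell+W_\ell\pi+O(N/N_p).\tag{8}$$
The maps $R_\ell$ and $\rho$ are Lipschitz, so these errors stay $O(N/N_p)$ through the network.

**Proof of Theorem 2.** Use $N_p$ copies of a prompt $p$ in block 1, and zero prompts elsewhere. By (8),
$$\rho(y_L)=\rho\big(R(y_0+b_1+W_1\rho(p))\big)+O(N/N_p)$$
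for a near-identity map $R$. The map $\pi\mapsto R(y_0+b_1+W_1\pi)$ is analytic and unbounded on $\mathbb R^D$, so it is nonconstant on $\mathbb B$. Choose $p_*$ for which the main term differs from its value at $p=0$. For $N_p\ge CN$, one affine readout separates the outputs for $p=p_*$ from those for $p=0$, for all $X$.

Now let every projector of block 1 read patch 1, and set
$$p=p_*\big[\mathrm{ReLU}(\kappa\,e\cdot\rho(x_1))-\mathrm{ReLU}(\kappa\,e\cdot\rho(x_1)-1)\big].$$
The classifier can err only if $0<e\cdot\rho(x_1)<1/\kappa$. The probability of this event tends to zero as $\kappa\to\infty$. ∎

**Proof of Theorem 3.** Block 1 will record an approximation of the image in the class token. Block 2 will read this record and steer the output. All later prompts are zero.

**Step 1 - Steering the output.** Let block 1 have at most $HdN$ nonzero prompts, and let all normalized prompts of block 2 equal $\pi$. By (8),
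$$\rho(y_L)=\Psi(\pi)+O(N/N_p),\qquad\Psi(\pi)=\rho\big(R(y_*+W_2\pi)\big),$$
for a fixed vector $y_*$ and a near-identity map $R$.

Choose a $k$-dimensional subspace $E$ on which $W_2$ is injective. The orthogonal projection of $v\mapsto R(y_*+v)$ onto $W_2E$ is a near-identity map of $W_2E$. Hence $\Psi|_E$ has rank $k$ somewhere in $\mathbb B$. So there are an affine map $\mathsf A:\mathbb R^D\to\mathbb R^k$ and a continuous map $\iota:\{|\zeta|\le2\}\to\mathbb B$ with $\mathsf A\Psi(\iota(\zeta))=\zeta$. We take $\mathsf A$ as the readout.

Fix $X$ and the prompts of block 1, and let $o(\zeta)$ be the output when $\pi=\iota(\zeta)$. For $N_p\ge CN$ we have $|o(\zeta)-\zeta|\le1$. If $|v|\le1$, Brouwer's theorem gives a fixed point of $\zeta\mapsto v+\zeta-o(\zeta)$. Thus every such $v$ is attained exactly.

**Step 2 - Cancelling a patch.** Let $a_1,\dots,a_p$ be the distinct exponents of the class token in block 1. Let $\psi(u)\in\mathbb R^{n_0}$ list the coordinates of all $e^{a_i\cdot u}u$, together with $e^{a_i\cdot u}$ for $a_i\ne0$. Then $n_0\le Hd$.

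By (1), $y_1=\Gamma\big(\sum_{u\in U}\psi(u)\big)$, where $\Gamma$ is analytic on the convex set where the denominators are positive. Since $W_1\ne0$, varying the numerators makes $\Gamma$ unbounded. So $\Gamma$ is nonconstant on every open set.

The coordinates of $\psi$ and the constant $1$ are linearly independent on $\mathbb B$. Hence the derivatives of $\psi$ span $\mathbb R^{n_0}$, and
$$(\pi_1,\dots,\pi_{n_0})\mapsto\sum_i\psi(\pi_i)$$
is a submersion somewhere in $\mathbb B^{n_0}$. It has a continuous right inverse $\jmath$ on some closed ball $\overline B(s_*,2\eta)$.

**Step 3 - Recording the image.** By Lusin's and Tietze's theorems, we may assume that $f$ is continuous. Choose a large cube containing $y_0$. In it, choose disjoint compact cells $\mathcal Q_0=\{y_0\},\mathcal Q_1,\dots,\mathcal Q_J$ of diameter at most $\epsilon$. We can arrange that the union $\mathcal K$ of their $N$-fold products has $\mu$-measure as close to one as desired. Pick a point $x^c$ in each $\mathcal Q_c$.

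Assign $n_0$ prompts of block 1 to each patch, and set the remaining prompts to zero. If $x_j\in\mathcal Q_0$, its prompts are zero. If $x_j\in\mathcal Q_c$ with $c\ge1$, its normalized prompts are
$$\jmath\big(s_{jc}+\psi(\rho(x^c))-\psi(\rho(x_j))\big),\qquad s_{jc}\in B(s_*,\eta).$$
This is defined for small $\epsilon$. The patch and its prompts then contribute exactly $s_{jc}+\psi(\rho(x^c))$ to the argument of $\Gamma$. So $y_1$ is constant on each product cell.

For two different product cells, some variable $s_{jc}$ enters one of the two values of $y_1$ and not the other. Their difference is therefore a nonzero analytic function of $(s_{jc})$. For a generic choice, $y_1$ takes distinct values on distinct product cells.

On each product cell, use Step 1 to choose the prompt of block 2 so that the output equals $f$ at the cell's representative. All normalized prompts range over fixed compact sets. By uniform continuity of $\jmath$, $f$ and the network, the error on $\mathcal K$ tends to zero with $\epsilon$. This convergence is uniform in the choices just made.

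**Step 4 - Sharing one feature projector.** Take $\zeta_1=0$. Give prompt $i$ of patch $j$ the projector with $\alpha_0=1-\tau_{ji}$, $\alpha_j=\tau_{ji}$ and all other entries zero. Its reading is
$$\rho(y_0)+\tau_{ji}\big(\rho(x_j)-\rho(y_0)\big).$$
On $\mathcal Q_1\cup\dots\cup\mathcal Q_J$, the quantity $|\rho(x)-\rho(y_0)|$ is bounded away from zero. Choosing rapidly decreasing $\tau_{ji}\in(0,1)$ places these readings in disjoint compact sets that avoid $\rho(y_0)$. Each such reading thus determines $j$, $i$ and $x_j$. The reading $\rho(y_0)$ calls for the zero prompt.

In block 2, let every projector read the class token, with $|\zeta_2|=3$. These readings are disjoint from those of block 1. All other projectors are zero, so $T=N+1$.

The required prompts now form one continuous function on a compact set of readings. Extend it continuously to the closed ball of radius $4$, which contains every possible reading. One-hidden-layer ReLU networks are dense in the continuous functions on a compact set (Leshno et al., 1993). As $g$ approaches the extension uniformly, the outputs converge uniformly on $\mathcal K$. ∎

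### A.4 Proof of Theorem 4

A *$q$-query scheme* on an open set $\Omega\subset\mathbb R^k$ consists of a compact Euclidean set $\Theta$ and real functions $m_1,\dots,m_q$ analytic near $\Omega\times\Theta$. A function $\Omega\to[-1,1]$ *follows* the scheme if it is a Borel function of the answers $m_i(x,\theta_i)$. Each $\theta_i\in\Theta$ is a Borel function of the earlier answers, and $\theta_1$ is constant.

**Proposition 2.** *Let $q<k$, and let the functions $\hat f_n$ follow a fixed $q$-query scheme. If $\gamma_n:\Omega\to\mathbb R^{ND}$ converges in $C^2_{\rm loc}$ to an immersion, then $(\chi_n\circ\gamma_n)\hat f_n\to0$ weak-\*.*

*Proof.* We use induction on $q$. The case $q=0$ is Lemma 1. Suppose that $q\ge1$ and that a subsequence has a nonzero weak-\* limit $\Xi$. Choose $x_0$ in the essential support of $\Xi$. We may assume that the parameters $\theta_n$ of the first query converge to some $\theta$.

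**Step 1 - Normalizing the first query.** The ring of analytic germs at $(x_0,\theta)$ is Noetherian and local. Let $I$ be the ideal generated by the Taylor coefficients of $m_1$ in $x$ at $x_0$ of positive order. These coefficients are functions of the parameter, and finitely many of them, $c_1,\dots,c_s$, generate $I$.

The germ $m_1(x,\cdot)-m_1(x_0,\cdot)$ lies in $I+\mathfrak m^j$ for every $j$, where $\mathfrak m$ is the maximal ideal. By Krull's intersection theorem, it lies in $I$. Thus
$$m_1(x,\theta')-m_1(x_0,\theta')=\sum_ic_i(\theta')\,G_i(x,\theta')$$
with analytic $G_i$, for $x$ in a ball $\Omega_0$ around $x_0$ and $\theta'$ near $\theta$.

If $c(\theta_n)=0$ infinitely often, the first answer is constant on $\Omega_0$ for those $n$. The induction hypothesis then gives $\Xi=0$ on $\Omega_0$, a contradiction.

Otherwise, pass to a subsequence along which $\hat c_n=c(\theta_n)/|c(\theta_n)|$ converges. Put $\vartheta_n=(\theta_n,\hat c_n)$, with limit $\vartheta$, and
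$$\tilde m(x,\vartheta_n)=\sum_i\hat c_{n,i}\,G_i(x,\theta_n).$$
This is an invertible affine function of the first answer. Its Taylor coefficients of positive order include the entries of the unit vector $\hat c_n$. So $\tilde m(\cdot,\vartheta)$ is nonconstant, and its critical set is null.

**Step 2 - Restricting to a level set.** Choose a noncritical point $x_1\in\Omega_0$ in the essential support of $\Xi$. The analytic inverse function theorem with parameters gives coordinates $x=\Upsilon(s,x',\vartheta_n)$ near $x_1$, on a fixed box, in which $\tilde m=s$. Choose a continuous $\varphi$ with small support near $x_1$ such that $\int\Xi\varphi\ne0$.

By Fubini, there are levels $s_n$ at which the integral over $x'$ of
$$\big[\big((\chi_n\circ\gamma_n)\hat f_n\varphi\big)\circ\Upsilon\big]\,|\det D\Upsilon|$$
stays bounded away from zero in absolute value. Pass to a subsequence along which $s_n$ converges. The weights $(\varphi\circ\Upsilon)|\det D\Upsilon|$ then converge uniformly. The maps $\gamma_n\circ\Upsilon(s_n,\cdot,\vartheta_n)$ converge in $C^2_{\rm loc}$ to an immersion in $k-1$ variables.

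On these level sets the first answer is constant. The restricted functions therefore follow a fixed $(q-1)$-query scheme, with $(s_n,\vartheta_n)$ added to its parameters. By induction the integrals tend to zero, a contradiction. ∎

Now take any sequence of classifiers as in Theorem 4. After passing to a subsequence, the projector ranks in each block are fixed. Choose orthonormal bases of the projector row spaces. Each basis row $\alpha$ gives $D$ scalar queries, namely the coordinates of $\sum_j\alpha_j\rho(z_j)$. Their answers determine all readings.

These queries are analytic in $X$, in $\alpha$ and in the normalized prompts of earlier blocks. At fixed $N_p$, these parameters lie in a fixed compact Euclidean set. The affine readout, scaled to have bounded coefficients, adds one query. The classifiers therefore follow a fixed scheme with
$$q=TD+1\le(N-1)D+1<ND .$$
Proposition 2 with $\gamma_n=\mathrm{id}$ gives $\int\chi_n\hat f_n\,d\mu\to0$, which proves Theorem 4. ∎

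## B Related Work

**Limitations of Prompting.** Petrov et al. (2024a) showed that a prefix leaves the relative attention among the inputs of one layer unchanged. Hahn (2020) bounded the influence of one token under soft attention. The closest earlier result is that of Meyer et al. (2025). They represent prompts by measures, as in Section 3, and bound memorization independently of prompt length. Their covering argument uses bounded tokens and a fixed output tolerance, so it does not control a readout of unlimited gain. Theorem 1 allows every Borel readout and identifies specific tasks that fail. Zheng et al. (2026) split the gap between VPT and fine-tuning into a training term and a difference between the classes. Theorem 1(a) shows that the class difference can be strictly positive.

**Universality of Prompting.** Wang et al. (2023), Petrov et al. (2024b) and Nakada et al. (2025) construct transformers that are universal under prompting. Hsu and Lai (2026) treat one random attention layer with a single query token. Their prompts grow in both length and norm as the accuracy improves. Theorem 1 shows that static universality fails for generic ViTs in which prompts pass through LayerNorm. Theorem 3 recovers universality at fixed length through adaptivity.

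**Techniques.** Complex continuation was used to study deep networks by Fefferman (1994). Assigning distinct codes to quantized inputs follows Yun et al. (2020). Cancelling known interference while sending a message is in the spirit of Costa (1983). Division by the ideal of Taylor coefficients is the Bautin-ideal method, as in Roytwarf and Yomdin (1997). Krieg et al. (2024) recover a vector from logarithmically many adaptive continuous measurements. Proposition 2 rules out any saving of this kind for a compact, finite-dimensional analytic family.
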